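# On the Limits of Square-Root Entropy for Sequential Probability Assignment without Side Information

Claude

*Autonomous unpublished manuscript*

## Abstract

Jia, Polyanskiy and Rakhlin proved that sequential square-root entropy of order $\alpha^{-p}$, $p\le2$, gives log-loss regret $\tilde{\mathcal O}(n^{p/(p+2)})$, with a matching lower bound under adversarial side information. We show that without side information this entropy does not determine the regret exponent, even when it is known up to an *additive constant*, at every scale and on every set of paths. Classes of sources with exponentially fading memory that are indistinguishable in this sense realize every exponent in $[p/(p+4),\,p/(p+2))$. To prove this, we determine the minimax regret and redundancy of these classes up to logarithmic factors, on any finite alphabet. The exponent depends on the Hölder constant, and a rearrangement inequality identifies it through an extremal renewal process. We also find the optimal rate when covers are averaged over time: for $\ell_2$ covers it worsens to $n^{p/(p+1)}$.

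## 1 Introduction

This paper concerns prediction under logarithmic loss when the only context is the past of the sequence, as in universal compression and next-token prediction.

Let $\mathcal Y=\{0,\dots,K-1\}$ with $K\ge2$. A forecaster for $n$ rounds is a distribution $\widehat{\mathbf p}$ on $\mathcal Y^n$, and it competes with a class $\mathcal Q\subseteq\Delta(\mathcal Y^n)$. By [Sht87], the minimax regret is
$$
\mathcal R_n(\mathcal Q)=\inf_{\widehat{\mathbf p}}\max_{\mathbf y}\sup_{\mathbf q\in\mathcal Q}\log\frac{\mathbf q(\mathbf y)}{\widehat{\mathbf p}(\mathbf y)}=\log\sum_{\mathbf y\in\mathcal Y^n}\sup_{\mathbf q\in\mathcal Q}\mathbf q(\mathbf y).\tag{1}
$$
It is at least the minimax redundancy $\bar{\mathcal R}_n(\mathcal Q)=\inf_{\widehat{\mathbf p}}\sup_{\mathbf q\in\mathcal Q}D_{\rm KL}(\mathbf q\|\widehat{\mathbf p})$. We ask how accurately covering numbers can describe (1).

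### 1.1 Towards a Converse

Entropy bounds on (1) go back to [OH99, CL99], and [RS15] developed them for sequential covers. The authors of [BFR20] obtained the best bound possible in terms of ordinary sequential entropy. They also showed that this entropy does not determine the regret, because it ignores how close the probabilities are to zero.

The square-root entropy $\mathcal H_{\sf sq}$ of [JPR25], recalled in Definition 1, accounts for small probabilities. Theorem 1 of that paper states that for $n\ge7$ and every $\mathcal Q$,
$$
\mathcal R_n(\mathcal Q)\lesssim1+\inf_{\gamma>\delta>0}\Big\{n\delta\sqrt K+\sqrt{nK}\int_\delta^\gamma\sqrt{\mathcal H_{\sf sq}(\mathcal Q,\alpha,n)}\,d\alpha+\mathcal H_{\sf sq}(\mathcal Q,\gamma,n)\Big\},\tag{2}
$$
where $\lesssim$ hides constants and powers of $\log(nK)$. Entropy of order $\alpha^{-p}$ with $p\le2$ thus gives $\tilde{\mathcal O}(n^{p/(p+2)})$. With binary outcomes and adversarial contexts, [JPR25] prove a matching lower bound for every such class.

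Without contexts, they observe that (2) is vacuous for renewal processes, whose regret is $\Theta(\sqrt n)$ [CS96]. They trace this to the maximum over paths in the definition of a cover, since one exceptional path already carries linear entropy, and they ask for a better definition. The cover involves a maximum over paths and another over time. We examine what can be gained by relaxing either one.

### 1.2 Summary of Main Results

**The exact exponent for fading memory.** Consider all sources whose next-letter probabilities vary by at most $c_k\asymp\theta^k$ among pasts that share their last $k$ letters. Put $d=\log K/\log(1/\theta)$. The square-root entropy has order $\alpha^{-2d}$ on almost every path, and the regret with adversarial contexts is $\Theta(n^{d/(d+1)})$. Theorem 1 shows that without side information the regret exponent is
$$
\max\Big\{s(c),\ \frac d{d+2},\ \frac{d-1}d\Big\}<\frac d{d+1},
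$$
where $s(c)$ solves an explicit equation. For $c_k=\min\{1,L\theta^k\}$ and large $L$, the gap between the two sides is of order $L^{-d}$.

**Entropy does not determine the exponent.** For binary outcomes, changing finitely many $c_k$ changes the entropy by at most an additive constant. This holds on every set of paths and under every $\ell_r$ average over time. For $p=2d\le2$, such changes move the regret exponent through all of $[p/(p+4),p/(p+2))$ (Theorem 2).

**The maximum over time is necessary.** With an $\ell_r$ average over time, (2) is false for every finite $r$. Theorem 3 gives the optimal replacement rate.

### 1.3 Notation

Let $\mathcal X$ be the set of left-infinite sequences over $\mathcal Y$, called *pasts*. For a word $u$, the cylinder $[u]$ consists of the pasts ending in $u$. We write $x\wedge x'$ for the length of the longest common suffix, and $\mathrm{run}(x)$ for the number of trailing ones. A distribution on $\mathcal Y^n$ is specified by its conditionals $q_t(\cdot\mid\mathbf w)=q_t(\cdot\mid w_{1:t-1})$ at all histories.

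Unless stated otherwise, $n$ is sufficiently large and constants may depend on $K,\theta,c,p,r$. The symbols $\tilde{\mathcal O},\tilde\Omega,\tilde\Theta$ also hide powers of $\log n$.

### 1.4 Organization

Section 2 gives the regret of fading-memory classes, and Section 3 gives the limits of square-root entropy. Section 4 sketches the proof of Theorem 1. Complete proofs are in the appendices.

## 2 Minimax Regret of Fading-Memory Classes

We use a notion of cover that allows both relaxations.

**Definition 1 (square-root entropy).** Let $E\subseteq\mathcal Y^n$ and $1\le r\le\infty$. A set $\mathcal V\subseteq\Delta(\mathcal Y^n)$ is an $\ell_r$ cover of $\mathcal Q$ on $E$ at scale $\alpha$ if for every $\mathbf q\in\mathcal Q$ and $\mathbf w\in E$, some $\mathbf v\in\mathcal V$ satisfies
$$
\Big(\frac1n\sum_{t=1}^n\max_{y\in\mathcal Y}\big|\sqrt{q_t(y\mid\mathbf w)}-\sqrt{v_t(y\mid\mathbf w)}\big|^r\Big)^{1/r}\le\alpha,
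$$
with a maximum over $t$ when $r=\infty$. Let $\mathcal H_r(\mathcal Q,\alpha,E)$ be the logarithm of the least size of a cover. The entropy of [JPR25] is $\mathcal H_{\sf sq}(\mathcal Q,\alpha,n)=\mathcal H_\infty(\mathcal Q,\alpha,\mathcal Y^n)$.

**Definition 2 (fading-memory class).** Fix $\theta\in(0,1)$ and put $d=\log K/\log(1/\theta)$. A *modulus* is a nonincreasing sequence $c=(c_k)_{k\ge0}$ in $(0,1]$ with $c_k=\Theta(\theta^k)$. Let $\mathcal G(c)$ be the convex set of kernels $g:\mathcal X\to\Delta(\mathcal Y)$ such that
$$
|g(a\mid x)-g(a\mid x')|\le c_k\qquad\text{whenever }a\in\mathcal Y,\ x\wedge x'\ge k.
$$
Fix any initial past $x^0$. The class $\mathcal Q(c)$ consists of the laws $\mathbf q_g(\mathbf y)=\prod_{t=1}^ng(y_t\mid x^0y_{1:t-1})$ with $g\in\mathcal G(c)$.

The entropy of these classes does not come from exceptional paths.

**Proposition 1.** For $\alpha\le1$ we have $\mathcal H_{\sf sq}(\mathcal Q(c),\alpha,n)=\mathcal O(\alpha^{-2d})$. If $\alpha$ is below a constant and $\alpha^{-2d}\le n/\log^3n$, then $\mathcal H_\infty(\mathcal Q(c),\alpha,\{\mathbf w\})=\Omega(\alpha^{-2d})$ for all but a $1/n$ fraction of paths $\mathbf w$. When an adversary chooses the contexts $x_t\in\mathcal X$, the minimax regret of $\mathcal G(c)$ is $\Theta(n^{d/(d+1)})$.

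For a sequence $f=(f_k)_{k\ge0}$ in $[0,1]$ and $\lambda>0$, define
$$
\beta_k(f)=\theta^{k+1}f_0\cdots f_{k-1}\frac{1-f_k}{K-1},\qquad
\Lambda(\lambda)=\sup_{f:\ 0\le f_k\le c_k}\ (K-1)\sum_{k\ge0}\beta_k(f)^\lambda.\tag{3}
$$
Let $s(c)$ be the solution of $\Lambda(s)=1$.

**Theorem 1.** For every finite alphabet and every modulus $c$,
$$
\mathcal R_n(\mathcal Q(c))=\tilde\Theta\Big(n^{\max\{s(c),\,\frac d{d+2},\,\frac{d-1}d\}}\Big),\qquad
\bar{\mathcal R}_n(\mathcal Q(c))=\tilde\Theta\Big(n^{\max\{s(c),\,\frac d{d+2}\}}\Big).
$$

The proof is in Appendix B. The next proposition locates $s(c)$.

**Proposition 2.** The root $s(c)\in(0,1)$ exists and is unique. For fixed $\theta$ it is continuous in $c$ under the supremum norm. Moreover:

1. Let $\ell=\min\{k:c_k<1/K\}$ and $\ell'=\min\{k:c_k\le1/(2K)\}$. For a constant $C$ depending only on $K$ and $\theta$,
$$
C^{-1}K^{-\ell'}\le\frac d{d+1}-s(c)\le CK^{-\ell}.
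$$
2. If $K=2$, then $s(c)\to0$ as $c_0\to0$.
3. If $c_0\le1/(K+1)$, the supremum defining $\Lambda(s(c))$ is attained at $f=c$.

### 2.1 Comparison with Previous Results

The closest earlier work is [WHS18], which studies binary sources under a continuity condition on *ratios* of conditional probabilities. For exponential decay they obtain, in our notation, the redundancy exponent $d/(d+2)$ and the regret bound $\mathcal O(n^{d/(d+1)}\log n)$. Their redundancy is governed by sources with probabilities away from $0$ and $1$.

Definition 2 constrains *differences*, so a probability may vanish after one past and be positive after another. This is the situation that square-root entropy was designed for. To our knowledge, earlier results place the exponent for $d\le1$ only between $d/(d+2)$, by the construction of [WHS18], and $d/(d+1)$, by (2). Theorem 1 closes this gap. The upper value is never correct, and the lower value is wrong once the Hölder constant is large enough.

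For fixed $f$, the equation in (3) has the form that gives the spectral dimension of a self-similar measure; see [KN21] and the references there. Our stopping-time partitions follow that literature and Tunstall coding. The additional difficulty here is to optimize over all kernels that have a zero.

### 2.2 Examples

**Hölder kernels.** For $c_k=\min\{1,L\theta^k\}$ with $L\ge1$, Proposition 2 gives $d/(d+1)-s(c)\asymp L^{-d}$, with constants independent of $L$. For $K=2$ and $L\le1/3$, the number $s(c)$ is the root of
$$
\sum_{k\ge0}\Big(L^k\,\theta^{1+k(k+1)/2}\,(1-L\theta^k)\Big)^s=1.
$$
Take $K=2$ and $\theta=1/2$, so that (2) gives $\tilde{\mathcal O}(\sqrt n)$ for every $L$. The true exponent is $1/3$ for small $L$ and then rises continuously towards $1/2$ without reaching it. Numerically, (3) gives about $0.38$, $0.46$ and $0.49$ for $L=1/16$, $1/4$ and $1$.

**One-dimensional Lipschitz functions.** The $1$-Lipschitz maps $[0,1]\to[0,1]$ have regret $\tilde\Theta(\sqrt n)$ under adversarial contexts [BFR20, JPR25]. Suppose the context is instead the moving average $\sum_{i\ge1}2^{-i}y_{t-i}$. The experts then lie in $\mathcal G(c)$ with $c_k=2^{-k}$, so the regret is polynomially smaller than $\sqrt n$.

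## 3 Limits of Square-Root Entropy

In this section $K=2$. The proofs are in Appendix D.

### 3.1 Restricting the Paths

**Theorem 2.** Let $0<p\le2$ and $\theta=2^{-2/p}$. For each $\rho\in[\frac p{p+4},\frac p{p+2})$ there is a modulus $c^\rho$ such that the classes $\mathcal Q_\rho=\mathcal Q(c^\rho)$ satisfy the following.

1. $\mathcal R_n(\mathcal Q_\rho)=\tilde\Theta(n^\rho)$ and $\bar{\mathcal R}_n(\mathcal Q_\rho)=\tilde\Theta(n^\rho)$.
2. The entropy of $\mathcal Q_\rho$ has order $\alpha^{-p}$, in the sense of Proposition 1.
3. For any $\rho,\rho'$ there is a constant $C$ such that, for all $n\ge1$, $\alpha>0$, $1\le r\le\infty$ and nonempty $E\subseteq\{0,1\}^n$,
$$
\big|\mathcal H_r(\mathcal Q_\rho,\alpha,E)-\mathcal H_r(\mathcal Q_{\rho'},\alpha,E)\big|\le C.
$$

Thus the exponent $p/(p+2)$ given by (2) is the best possible for this family, although no member attains it. A formula built from these entropies cannot give the correct exponent for every member if its order is unaffected by additive constants. The theorem does not exclude definitions that also use the likelihood that the experts assign to a path.

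### 3.2 Averaging over Time

The logarithmic metric of [CL99] uses an $\ell_2$ norm over time. For square roots this is not enough.

**Theorem 3.** Let $p>0$ and $1\le r<\infty$. The supremum of $\mathcal R_n(\mathcal Q)$ over classes satisfying $\mathcal H_r(\mathcal Q,\alpha,\{0,1\}^n)\le\alpha^{-p}$ for all $\alpha>0$ is
$$
\tilde\Theta\Big(n^{\max\{\rho_r,\,\frac{p-1}p\}}\Big),\qquad\rho_r=\frac p{p+2r/(r+2)}.
$$

We have $\rho_r>p/(p+2)$ for every finite $r$, and $\rho_2=p/(p+1)$.

## 4 Proof Sketch of Theorem 1

**Separating the boundary.** Kernels that stay away from zero have square-root entropy of order $\alpha^{-d}$, and (2) is sharp for them. Any other kernel nearly forbids some letter, say $1$, after some past $z$. Continuity then forces $g(1\mid x)$ to be at most about $c_{x\wedge z}$ for *every* $x$. This lowers the rate at which the source produces new contexts.

**Counting contexts.** Near a zero, a perturbation of size $\theta^{|u|}$ on $[u]$ is detectable when $n\theta^{|u|}\Pr(u)\ge1$. By Markov's inequality, the number of such words is at most $n^s\sum_u(\theta^{|u|}\Pr(u))^s$.

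**Rearrangement.** We show that this sum can be made largest when $z=\cdots111$, by changing the constraints one coordinate at a time. For that $z$ they depend only on the current run of ones. The optimal source is then a renewal process, which gives (3).

**Matching bounds.** For the upper bound, we dominate each kernel by an envelope on a context tree adapted to it. For the lower bound, we hide $\tilde\Omega(n^s)$ recoverable bits in the optimal renewal process.

## A Preliminary Lemmas

Fix $B$ with $c_k\le(B-1)\theta^k$ for all $k$. For $\varphi:\mathcal X\to[0,1]$, let $g_\varphi$ be the kernel that gives probability $\varphi(x)$ to the letter $1$ and splits the rest equally. Note that a kernel belongs to $\mathcal G(c)$ if it depends only on the last $k$ letters and each of its probabilities oscillates by at most $c_k$.

### A.1 Envelopes and Hidden Bits

A *context tree* is obtained from the empty word by finitely many splits, each replacing a leaf $u$ by the children $au$, $a\in\mathcal Y$. The cylinders of its leaves partition $\mathcal X$. Given $g\in\mathcal G(c)$, label the node $u$ by
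$$
\bar g_u(a)=\theta^{|u|}\Big\lceil\theta^{-|u|}\sup_{x\in[u]}g(a\mid x)\Big\rceil,\qquad a\in\mathcal Y.
$$
Then
$$
g(a\mid x)\le\bar g_u(a)\le g(a\mid x)+B\theta^{|u|}\qquad\text{for }x\in[u].\tag{4}
$$

**Lemma 1.** As $g$ ranges over $\mathcal G(c)$, there are $e^{\mathcal O(M)}$ labeled trees with at most $M$ nodes. For $\delta\le1$, every subset of $\mathcal G(c)$ contains a $\delta$-net in the supremum norm of size $\exp(\mathcal O(\delta^{-d}))$.

*Proof.* A tree is specified by one bit per node in depth-first order, so there are at most $2^{M+1}$ shapes. The root label lies in $\{0,1\}^K$. By (4), each coordinate of the label of a child of $u$ is a multiple of $\theta^{|u|+1}$ within $B\theta^{|u|}$ of the parent's. It therefore has at most $2B/\theta+1$ possible values.

For the net, use the full tree of the least depth $k$ with $B\theta^k\le\delta$, which has $\mathcal O(\delta^{-d})$ nodes. Keep one member of the subset for each labeling that occurs. ∎

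**Lemma 2.** Suppose $\mathcal Q$ contains laws $\mathbf q_\omega$, $\omega\in\{0,1\}^U$. Suppose each $\omega_u$ has an estimator whose error probability is at most $1/4$ under every $\mathbf q_\omega$. Then $\bar{\mathcal R}_n(\mathcal Q)\ge|U|/8$.

*Proof.* This is the standard capacity argument. For uniform $\omega$, independence of the bits gives $\bar{\mathcal R}_n\ge I(\omega;\mathbf y)\ge\sum_uI(\omega_u;\mathbf y)$. By Fano's inequality each term is at least $\log2-h(1/4)>1/8$, where $h$ is binary entropy. ∎

### A.2 Proof of Proposition 2

Since $\beta_k\le\theta^{k+1}$, we have $\Lambda(\lambda)\le K/(1-\theta^\lambda)$ and
$$
\Lambda(\lambda')\le\theta^{\lambda'-\lambda}\Lambda(\lambda)\qquad(\lambda'\ge\lambda).\tag{5}
$$
The function $\Lambda$ is convex, hence continuous. Also $\Lambda(1)\le\theta$, and the choice $f=c/2$ shows that $\Lambda(\lambda)\to\infty$ as $\lambda\to0$. So the root $s=s(c)\in(0,1)$ exists and is unique.

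Replacing $f_k\le c_k$ by $\min\{f_k,c'_k\}$ for all $k$ changes $\beta_k^\lambda$ by at most $((k+1)\theta^{k+1}\|c-c'\|_\infty)^\lambda$. Hence $\Lambda(\lambda)$ is continuous in $c$, and by strict monotonicity so is the root. For $K=2$ we have $\Lambda(\lambda)\le\theta^\lambda+c_0^\lambda/(1-\theta^\lambda)$, which proves part 2.

For $\lambda\in(0,1)$, let $\Lambda_k$ be the supremum in (3) for the shifted sequence $(c_k,c_{k+1},\dots)$. Put $W_k=\Lambda_k^{1/(1-\lambda)}$. Both are nonincreasing in $k$, and separating the first term of the series gives
$$
\Lambda_k=\theta^\lambda\max_{0\le f\le c_k}\big\{(K-1)^{1-\lambda}(1-f)^\lambda+f^\lambda\Lambda_{k+1}\big\}.\tag{6}
$$
The expression in braces is strictly concave in $f$. By Hölder's inequality, its maximum on $[0,1]$ is $(K-1+W_{k+1})^{1-\lambda}$, attained at $f=W_{k+1}/(K-1+W_{k+1})$.

*Part 1.* Take $\lambda=s_0:=d/(d+1)$, so that $\theta^{\lambda/(1-\lambda)}=1/K$. Then (6) yields
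$$
1-W_k\ge(1-W_{k+1})/K.
$$
Together with $W_1\le W_0$, this gives $W_0\le1$, so all $W_k\le1$. For $k<\ell$ the constraint in (6) is therefore inactive and equality holds. Hence $1-W_0\le K^{-\ell}$. The choice $f=0$ gives $W_0\ge1/2$. By (5),
$$
(s_0-s)\log(1/\theta)\le\log(1/W_0)\le2K^{-\ell}.
$$

At $k=\ell'$, use $\Lambda_{k+1}\le1$ and $f\le1/(2K)$ in (6). Strict concavity gives $W_{\ell'}\le1-\eta$ for some $\eta=\eta(K,\theta)>0$. Thus
$$
\Lambda(s)-\Lambda(s_0)=1-W_0^{1-s_0}\ge(1-s_0)\eta K^{-\ell'}.
$$
By convexity, $\Lambda$ is Lipschitz on $[s_0/2,s_0]$ with constant $4\Lambda(s_0/4)/s_0$, which is bounded independently of $c$. This proves the lower bound when $s\ge s_0/2$, and the other case is immediate.

*Part 3.* Take $\lambda=s<s_0$. Then $W_k\le W_0=1$, and the choice $f=0$ gives $W_k\ge(K-1)/K$. The maximizers in (6) are $f_k^*=\min\{c_k,W_{k+1}/(K-1+W_{k+1})\}$. They are nonincreasing in $k$, and
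$$
\min\Big\{c_k,\frac1{K+1}\Big\}\le f_k^*\le\min\Big\{c_k,\frac1K\Big\},\qquad\theta\le\Lambda_k\le\Lambda_0=1.\tag{7}
$$
Write $\pi_k=f_0^*\cdots f_{k-1}^*$. Iterating (6) gives, for every $j\ge0$,
$$
1=(K-1)\sum_{k\le j}\beta_k(f^*)^s+(\theta^{j+1}\pi_{j+1})^s\Lambda_{j+1}.\tag{8}
$$
Letting $j\to\infty$ shows that $f^*$ attains the supremum. By (7), $f^*=c$ when $c_0\le1/(K+1)$. ∎

## B Proof of Theorem 1

Throughout, $s=s(c)$ and $\Lambda_k$ is evaluated at $s$. Set
$$
\varepsilon=(\log n)^{-1/s},\qquad k_0=\min\{k:\theta^k\le\varepsilon\},\qquad D=\min\{k:\theta^k\le1/n\}.
$$

### B.1 A Rearrangement Inequality

Among words of a given length, a constant word is the easiest to avoid [GO81]; see [BY11] for the dynamical counterpart. We need an analogue with soft constraints at all lengths simultaneously.

**Lemma 3.** Let $z\in\mathcal X$. Suppose $\mathbf q\in\Delta(\mathcal Y^m)$ satisfies $q_{|u|+1}(1\mid u)\le c_{u\wedge z}$ for all words $u$ with $|u|<m$. Then
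$$
\sum_{u\in\mathcal Y^m}\big(\theta^m\mathbf q(u)\big)^s\le1/\theta.
$$

*Proof.* More generally, take arbitrary patterns $z^t\in\mathcal Y^t$ for $0\le t<m$, and give the node $u$ the *cap* $\gamma(u)=c_{u\wedge z^{|u|}}$. Define $V_u=1$ for $|u|=m$, and otherwise
$$
V_u=\max\Big\{\sum_aP(a)^sV_{ua}:\ P\in\Delta(\mathcal Y),\ P(1)\le\gamma(u)\Big\}.
$$
Then $V_\emptyset$ is the largest value of $\sum_u\mathbf q(u)^s$ under the caps. We show that replacing every pattern by the all-ones word does not decrease $V_\emptyset$.

Proceed through $i=m-1,\dots,1$. Suppose all pattern letters in positions after $i$ are already $1$, and set $z_i^t=1$ for all $t\ge i$. Caps at depths less than $i$ do not change. It therefore suffices to show that $V_u$ does not decrease for each fixed $u$ of length $i-1$.

*Step 1: the subtrees differ along one path.* Consider a node $uaw$ with $a\in\mathcal Y$. If $w$ contains a letter other than $1$, the cap is $c_{\mathrm{run}(w)}$ for every $a$, both before and after the change. If $w=1^h$, the cap is $c_h$ unless $a=z_i^{i+h}$. In that case it is
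$$
c'_h:=c_{h+1+(u\wedge z^{i+h}_{1:i-1})}\le c_h.
$$
Let $I=\{0,\dots,m-1-i\}$. For $S\subseteq I$, let $F(S)$ be the value of such a subtree when the cap at $1^h$ is $c'_h$ for $h\in S$ and $c_h$ otherwise.

Before the change, $V_{ua}=F(S_a)$, where the sets $S_a=\{h:z_i^{i+h}=a\}$ partition $I$. After the change, $V_{u1}=F(I)$ and $V_{ua}=F(\emptyset)$ for $a\ne1$.

*Step 2: losses along one path are subadditive.* Put $\Gamma(S)=F(\emptyset)-F(S)\ge0$. We claim that
$$
\Gamma(I)\le\sum_a\Gamma(S_a).\tag{9}
$$
Regard the caps $\gamma_h$ along the all-ones path as variables. The values $F_h$ along this path satisfy $F_{m-i}=1$ and
$$
F_h=\Phi_h(\gamma_h,F_{h+1}),\qquad\Phi_h(\gamma,b)=\max_{0\le f\le\gamma}\{A_h(1-f)^s+bf^s\}.
$$
Here $A_h>0$ is determined by the children off the path, so it does not depend on the variable caps. The unique maximizer is
$$
\phi_h(\gamma,b)=\min\Big\{\gamma,\ \frac{b^{1/(1-s)}}{A_h^{1/(1-s)}+b^{1/(1-s)}}\Big\}.
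$$
It is nondecreasing in both arguments, and $\partial_b\Phi_h=\phi_h^s$ by the envelope theorem.

Lower one cap $\gamma_h$ from $c_h$ to $c'_h$. For $j\le h$, let $F'_j$ be the new value and let $e_j=F_j-F'_j\ge0$ be the loss. The loss
$$
e_h=\Phi_h(c_h,F_{h+1})-\Phi_h(c'_h,F_{h+1})
$$
is nondecreasing in $F_{h+1}$, and hence in all the other caps. For $j<h$,
$$
e_j=\int_0^{e_{j+1}}\phi_j(\gamma_j,F'_{j+1}+\xi)^s\,d\xi,
$$
which is nondecreasing in $e_{j+1}$, $\gamma_j$ and $F'_{j+1}$. By induction, $e_0$ is nondecreasing in all the other caps.

So lowering a cap costs no more when others have already been lowered. Lowering the caps one at a time, set by set, proves (9).

*Step 3: exchange.* Let $P$ be optimal at $u$ before the change, and let $P_{\min}$ be its least entry. Exchanging that entry with $P(1)$ respects the cap at $u$. By (9), the new value at $u$ is at least
$$
F(\emptyset)\sum_aP(a)^s-P_{\min}^s\Gamma(I)\ \ge\ \sum_aP(a)^s\big(F(\emptyset)-\Gamma(S_a)\big).
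$$
The right side is the old value.

*Step 4: the renewal case.* When all patterns are all-ones words, the cap at $u$ is $c_{\mathrm{run}(u)}$. We claim that
$$
\theta^{s(m-|u|)}V_u\le\Lambda_{\mathrm{run}(u)}/\theta.
$$
At the leaves this follows from (7). The backward induction step follows from (6), $\Lambda_0=1$ and $\sum_{a\ne1}P(a)^s\le(K-1)^{1-s}(1-P(1))^s$. Taking $u=\emptyset$ proves the lemma. ∎

### B.2 Upper Bound near the Boundary

Let $\mathcal G_{\rm bd}$ consist of the $g\in\mathcal G(c)$ with $\inf_{a,x}g(a\mid x)<\varepsilon$, and let $\mathcal G_{\rm int}=\mathcal G(c)\setminus\mathcal G_{\rm bd}$. Write $\mathcal Q_{\rm bd}$ and $\mathcal Q_{\rm int}$ for the corresponding classes of laws.

**Lemma 4.** $\mathcal R_n(\mathcal Q_{\rm bd})=\tilde{\mathcal O}(n^s)$.

*Proof.* Fix $g\in\mathcal G_{\rm bd}$, and define
$$
\mu(u)=\sup_{x\in\mathcal X}\prod_{i=1}^{|u|}\min\{1,\ g(u_i\mid xu_{1:i-1})+B\varepsilon\}.
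$$

*Step 1: a moment bound.* We show that, uniformly in $g$,
$$
\sum_{|u|=k}\big(\theta^k\mu(u)\big)^s=\mathcal O(K^{k_0})\qquad(k\le D).\tag{10}
$$
The sum is invariant under relabeling the alphabet, so assume $g(1\mid z)<\varepsilon$ for some $z$. Define $g'$ by $g'(1\mid x)=(g(1\mid x)-\varepsilon)_+$, moving the removed mass to the letter $0$. Then $g\le g'+\varepsilon$, and $g'(1\mid xu)\le c_{u\wedge z}$ for all $x$ and $u$.

Let $X_0$ contain one past from each cylinder of length $k_0$. Replacing a past by its representative changes each factor in $\mu$ by at most $(B-1)\varepsilon$. By subadditivity of $t\mapsto t^s$,
$$
\mu(u)^s\le\sum_{x\in X_0}\prod_i\big(g'(u_i\mid xu_{1:i-1})^s+\eta\big),\qquad\eta=(2B\varepsilon)^s\le\frac{2B}{\log n}.
$$
On bounded functions on $\mathcal X$, with the supremum norm, define
$$
T\psi(x)=\theta^s\sum_ag'(a\mid x)^s\psi(xa),\qquad S\psi(x)=\theta^s\sum_a\psi(xa).
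$$
Lemma 3 gives $\|T^m\|\le1/\theta$ for all $m$, and clearly $\|S\|\le K$. Expanding the product,
$$
\|(T+\eta S)^k\|\le\sum_j\binom kj(\eta K)^j\theta^{-j-1}=\theta^{-1}(1+\eta K/\theta)^k.
$$
This is $\mathcal O(1)$ for $k\le D$. The sum in (10) is at most $\sum_{x\in X_0}(T+\eta S)^k1(x)$, so (10) follows.

*Step 2: the tree.* Grow a context tree by splitting $u$ whenever $|u|<k_0$ or $n\theta^{|u|}\mu(u)>1$. Every leaf satisfies
$$
k_0\le|u|\le D,\qquad\theta^{|u|}\mu(u)\le1/n.
$$
By (10) and Markov's inequality, the tree has at most $M:=CDK^{k_0}n^s$ nodes, with $C$ independent of $g$. Since $K^{k_0}=\mathcal O(\varepsilon^{-d})$, we have $M=\tilde{\mathcal O}(n^s)$.

Let $u(x)$ be the leaf whose cylinder contains $x$, and write $x_t=x^0y_{1:t-1}$. By (4),
$$
\mathbf q_g(\mathbf y)\le\bar{\mathbf q}(\mathbf y):=\prod_{t=1}^n\bar g_{u(x_t)}(y_t).
$$
The envelope $\bar{\mathbf q}$ depends only on the labeled tree.

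*Step 3: the mass of an envelope.* Put $Z(x)=\sum_a\bar g_{u(x)}(a)$ and $\tilde g(a\mid x)=\bar g_{u(x)}(a)/Z(x)$. By (4),
$$
1\le Z(x)\le1+KB\theta^{|u(x)|},\qquad\tilde g\le\min\{1,g+B\varepsilon\}.
$$
With $\xi_t=KB\theta^{|u(x_t)|}$ and expectations under $\mathbf q_{\tilde g}$,
$$
\sum_{\mathbf y}\bar{\mathbf q}(\mathbf y)=\mathbb E\prod_tZ(x_t)\le\mathbb E\exp\Big(\sum_t\xi_t\Big).
$$
Because $s<1$, we have $D\xi_t\le KBD\varepsilon\le1$ for large $n$. In particular $\sum_{t\le D}\xi_t\le1$.

For $t>D$, the event $u(x_t)=u$ has probability at most $\mu(u)$ given $y_{1:t-D-1}$. Summing over the leaves gives $\mathbb E[\xi_t\mid y_{1:t-D-1}]\le KBM/n$. Since $e^a\le1+2a$ on $[0,1]$,
$$
\mathbb E\big[e^{D\xi_t}\mid y_{1:t-D-1}\big]\le\exp(2KBDM/n).
$$
The variables $\xi_{t-D},\xi_{t-2D},\dots$ are determined by $y_{1:t-D-1}$. We may therefore iterate this bound within each residue class of $t$ modulo $D$. Hölder's inequality over the $D$ classes then gives $\sum_{\mathbf y}\bar{\mathbf q}(\mathbf y)\le e^{1+2KBM}$.

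By Lemma 1, only $e^{\mathcal O(M)}$ envelopes arise as $g$ varies. Their sum dominates $\sup_g\mathbf q_g$, so (1) gives $\mathcal R_n(\mathcal Q_{\rm bd})=\mathcal O(M)$. ∎

### B.3 Lower Bound near the Boundary

**Lemma 5.** $\bar{\mathcal R}_n(\mathcal Q(c))=\Omega\big(n^s/(\log n)^{2s+2}\big)$.

*Proof.* We use $f^*$ and $\pi_k$ from (7) and (8). Let $j\ge0$ be least with $\theta^{j+1}\pi_{j+1}\le\varepsilon$, so that $\theta^k\pi_k>\varepsilon$ for $k\le j$. A *block* is a word $b=1^ka$ with $0\le k\le j$ and $a\ne1$. Give it the weight $\beta(b)=\beta_k(f^*)$. By (7) and (8),
$$
\frac{\theta\varepsilon}K\le\beta(b)\le\theta^{|b|},\qquad\sigma:=\sum_b\beta(b)^s\in\Big[1-\frac1{\log n},\,1\Big].
$$

*Step 1: many disjoint cylinders.* Let $\tau=(\log n)^2/(\varepsilon^2n)$. Call a list of blocks $(b_1,\dots,b_m)$ *stopped* if $m$ is the first index with $\prod_{i\le m}\beta(b_i)\le\tau$. Then $m\le D$.

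Draw blocks independently with probabilities $\beta(b)^s/\sigma$. Exactly one initial segment is stopped, and each stopped list has probability at most $\tau^s\sigma^{-D}$. Hence there are at least $\sigma^D\tau^{-s}=\Omega(\tau^{-s})$ stopped lists.

Let $U$ be the set of words
$$
u=0\,b_m\cdots b_1\,1^j
$$
formed from stopped lists. Suppose one such word is a suffix of another. Delete the final $1^j$ from both and cut after every letter other than $1$. This shows that one list is an initial segment of the other, so the lists are equal. The cylinders $[u]$ are therefore disjoint, and $|U|=\Omega(\tau^{-s})$. Every past in these cylinders has run exactly $j$.

*Step 2: the kernels.* For $\omega\in\{0,1\}^U$, set
$$
\varphi_\omega(x)=\begin{cases}f_k^*&\text{if }\mathrm{run}(x)=k<j,\\ \omega_uf^*_{|u|}&\text{if }x\in[u],\ u\in U,\\ 0&\text{otherwise.}\end{cases}
$$
If $\varphi_\omega(x)>0$, then $x$ lies in a cylinder of some length $i+1$ on which $\varphi_\omega$ is constant and at most $c_i$. Any $x'$ with a different value has $x\wedge x'\le i$, so $\varphi_\omega(x)\le c_{x\wedge x'}$. By symmetry, two different values both lie in $[0,c_{x\wedge x'}]$. Thus $g_{\varphi_\omega}\in\mathcal G(c)$.

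*Step 3: recovering the bits.* If $\omega_u=0$, the word $u1$ never occurs in $\mathbf y$. Suppose $\omega_u=1$. We have $\varphi_\omega\le1/K$ everywhere. At run $k\le j$ we have $\varphi_\omega\le f_k^*$, with equality for $k<j$. So from any past, the next $|u|+1$ letters spell $u1$ with probability at least
$$
\frac1K\Big(\prod_{i\le m}\theta^{-|b_i|}\beta(b_i)\Big)\pi_jf^*_{|u|}
=\Omega\Big(\theta^j\pi_j\prod_{i\le m}\beta(b_i)\Big)=\Omega(\varepsilon^2\tau)=\Omega\Big(\frac{\log^2n}n\Big).
$$
Here we used $f^*_{|u|}=\Omega(\theta^{|u|})$, $|u|=1+j+\sum_i|b_i|$ and $\prod_i\beta(b_i)\ge\tau\theta\varepsilon/K$.

Also $\theta^{|u|}\ge\theta\varepsilon\prod_i\beta(b_i)$, so $|u|=\mathcal O(\log n)$. Splitting time into $\Omega(n/\log n)$ windows shows that $u1$ fails to occur with probability at most $e^{-\Omega(\log n)}\le1/4$. Estimate $\omega_u$ by whether $u1$ occurs, and apply Lemma 2. ∎

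### B.4 The Interior

**Upper bounds.** For $a,b\ge\varepsilon$ we have $|\sqrt a-\sqrt b|\le|a-b|/\sqrt\varepsilon$. Lemma 1 therefore gives
$$
\mathcal H_{\sf sq}(\mathcal Q_{\rm int},\alpha,n)=\mathcal O(\varepsilon^{-d/2}\alpha^{-d}).
$$
Apply (2) with $(\gamma,\delta)=(n^{-1/(d+2)},1/n)$ if $d\le2$, and with $(1,n^{-1/d})$ otherwise. This gives
$$
\mathcal R_n(\mathcal Q_{\rm int})=\tilde{\mathcal O}\big(n^{\max\{d/(d+2),\,(d-1)/d\}}\big).
$$
The sum in (1) is subadditive under unions, so Lemma 4 completes the regret upper bound.

For redundancy we follow [YB99] and take the uniform mixture over a $\delta$-net contained in $\mathcal G_{\rm int}$. Bounding each conditional divergence by $\chi^2$ shows that its redundancy on $\mathcal Q_{\rm int}$ is at most $\mathcal O(\delta^{-d})+nK\delta^2/\varepsilon$. Take $\delta=n^{-1/(d+2)}$ and mix equally with an optimal forecaster for $\mathcal Q_{\rm bd}$.

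**Redundancy $\tilde\Omega(n^{d/(d+2)})$.** As in [WHS18], we perturb the uniform source. Let $k$ be largest with $C_1kK^k\theta^{-2k}\le n$, for a large constant $C_1$. Put $\delta=c_k/(4K)$ and $N=\lceil2/\delta^2\rceil$. For $\omega\in\{0,1\}^{\mathcal Y^k}$, let $\varphi_\omega=1/K+(2\omega_u-1)\delta$ on $[u]$. Then $g_{\varphi_\omega}\in\mathcal G(c)$.

From any past, the next $k$ letters spell $u$ with probability at least $(1/K-\delta)^k\ge K^{-k}/2$. The number of occurrences of $u$ in $y_{1:n-1}$ thus dominates a binomial variable of mean at least $C_1\theta^{-2k}/4\ge2N$. It is at least $N$ with probability at least $7/8$.

The letters following successive occurrences of $u$ may be drawn in advance as an i.i.d. sequence. Estimate $\omega_u$ by comparing the frequency of ones among the first $N$ of them with $1/K$. By Hoeffding's inequality, the total error probability is at most $1/8+e^{-4}<1/4$. Lemma 2 gives $\bar{\mathcal R}_n\ge K^k/8=\tilde\Omega(n^{d/(d+2)})$.

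**Regret $\Omega(n^{(d-1)/d})$.** Let $k$ be least with $K^k\ge2n$, put $\delta=c_k/(4K)$, and draw $\mathbf y$ uniformly. If the later of two rounds exceeds $k$, their contexts of length $k$ coincide with probability $K^{-k}$. So each round $t>k$ has, with probability at least $1/2$, a context that occurs in no other round.

On each such context, give the realized letter probability $1/K+\delta$ and split the rest equally. Use the uniform distribution on all other contexts. This kernel lies in $\mathcal G(c)$. By (1) and Jensen's inequality,
$$
\mathcal R_n(\mathcal Q(c))\ge\mathbb E\log\big(K^n\sup_g\mathbf q_g(\mathbf y)\big)\ge\frac{n-k}2\log(1+K\delta)=\Omega(n^{1-1/d}).
$$
Together with Lemma 5 and $\bar{\mathcal R}_n\le\mathcal R_n$, this proves Theorem 1. ∎

## C Missing Proofs in Section 2

*Proof of Proposition 1.* Since $|\sqrt a-\sqrt b|\le\sqrt{|a-b|}$, the entropy upper bound follows from Lemma 1 with $\delta=\alpha^2$.

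For the lower bound, let $k$ be largest with $c_k>32\alpha^2$, so that $K^k=\Theta(\alpha^{-2d})$. Consider the $2^{K^k}$ kernels $g_\varphi$ for which $\varphi$ is constant on each cylinder of length $k$, with value $c_k/8$ or $c_k/2$. The square roots of these values differ by more than $2\alpha$. If $w_{1:n-1}$ contains every word of length $k$, no two of these kernels can share a representative on $\mathbf w$. A uniform path misses some word with probability at most
$$
K^k\exp\big(-K^{-k}\lfloor(n-1)/k\rfloor\big)\le1/n.
$$

With adversarial contexts, use the Bayesian mixture of the normalized envelopes on the full tree of depth $k$. By (4) and Lemma 1, its regret is $\mathcal O(K^k+n\theta^k)$, which is $\mathcal O(n^{d/(d+1)})$ for the best $k$.

The matching lower bound follows the idea of [BFR20]. Take the largest $k$ with $nK^{-k}c_k\ge4$, and present one past from each cylinder of length $k$ at least $\lfloor n/K^k\rfloor$ times. Let $\varphi=\omega_uc_k$ on $[u]$. Checking whether a one is observed on $[u]$ recovers $\omega_u$ with error at most $e^{-2}$. Lemma 2 gives regret at least $K^k/8=\Omega(n^{d/(d+1)})$. ∎

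## D Missing Proofs in Section 3

We identify a binary distribution with its probability of $1$, and write
$$
\mathsf h(a,b)=\max\big\{|\sqrt a-\sqrt b|,\ |\sqrt{1-a}-\sqrt{1-b}|\big\}.
$$

### D.1 Proof of Theorem 2

Here $d=p/2\le1$. Let $\mathcal C$ be the convex set of moduli that equal $\theta^k$ for all large $k$. By Proposition 2, the moduli $\min\{\eta,\theta^k\}$ have $s(c)\to0$ as $\eta\to0$. The moduli equal to $1$ for $k<m$ and to $\theta^k$ afterwards have $s(c)\to p/(p+2)$ as $m\to\infty$. By continuity, each $\rho$ in the stated interval equals $s(c^\rho)$ for some $c^\rho\in\mathcal C$. Since $d/(d+2)=p/(p+4)$, parts 1 and 2 follow from Theorem 1 and Proposition 1.

For part 3, let $c,c'\in\mathcal C$. Choose $m$ so that both equal $\theta^k$ for $k\ge m-1$ and $\theta^{m-1}\le1/4$. Put $\eta=\theta^{m-1}-\theta^m$.

Take $g_\varphi\in\mathcal G(c)$. On each cylinder $[u]$ of length $m$, let $\psi$ be $\varphi$ or $1-\varphi$, chosen so that $\inf_{[u]}\psi\le1/2$. Set
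$$
b_u=\eta\big\lfloor\eta^{-1}\inf\nolimits_{[u]}\psi\big\rfloor,\qquad\varphi'=\psi-b_u\ \text{ on }[u].
$$
Then $0\le\varphi'\le\theta^m+\eta=\theta^{m-1}$. On cylinders of length at least $m$, the functions $\varphi'$ and $\varphi$ have the same oscillation. Hence $g_{\varphi'}\in\mathcal G(c')$.

On $[u]$ we have $\varphi=J_u\circ\varphi'$, where $J_u(a)$ is either $b_u+a$ or $1-b_u-a$. For $a\in[0,1/4]$, both $J_u(a)$ and $1-J_u(a)$ are at least $a$. The identity $|\sqrt a-\sqrt{a'}|=|a-a'|/(\sqrt a+\sqrt{a'})$ therefore gives
$$
\mathsf h\big(J_u(a),J_u(a')\big)\le\mathsf h(a,a')\qquad\text{for }a,a'\in[0,1/4].\tag{11}
$$
As $\varphi$ varies, there are at most $N=(2+1/\eta)^{2^m}$ families $(J_u)$.

Let $\mathcal V$ be an $\ell_r$ cover of $\mathcal Q(c')$ on $E$ at scale $\alpha$. Truncate its probabilities of $1$ at $1/4$, which does not increase the distance to any such $\varphi'$. For each $\mathbf v\in\mathcal V$ and each family $(J_u)$, form the forecaster that predicts $J_u(v_t(1\mid\mathbf w))$ when $x^0w_{1:t-1}\in[u]$. By (11), applied at every round, these forecasters cover $\mathcal Q(c)$ on $E$ at the same scale. Thus
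$$
\mathcal H_r(\mathcal Q(c),\alpha,E)\le\mathcal H_r(\mathcal Q(c'),\alpha,E)+\log N.
$$
Exchanging $c$ and $c'$ completes the proof. ∎

### D.2 Proof of Theorem 3

**Lower bound.** Let $m\le n/4$. For each $S\subseteq\{1,\dots,n\}$ of size $m$, take the product law whose probability of $1$ is $4m/n$ on $S$ and $0$ elsewhere. Restricting (1) to the indicator sequences of these sets gives
$$
\mathcal R_n\ge\log\Big[\binom nm(4m/n)^m\Big]\ge m\log4.
$$
The all-zero forecaster covers this class at scale $\alpha_0=2(m/n)^{1/2+1/r}$. At smaller scales the entropy is at most $m\log n$. The hypothesis therefore holds when $m\log n\le\alpha_0^{-p}$, which permits $m=\tilde\Omega(n^{\rho_r})$.

For the other exponent, take all product laws with probabilities $(1\pm n^{-1/p})/2$. The uniform law covers them at scale $n^{-1/p}$, and below that scale the entropy is at most $n\log2\le\alpha^{-p}$. By (1), their regret is $n\log(1+n^{-1/p})$.

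**Upper bound.** Let $1/n\le\alpha\le1$, and take an $\ell_r$ cover at scale $\beta$. Along any path, a representative has $\mathsf h$-error above $\alpha$ in at most $n(\beta/\alpha)^r$ rounds. Enlarge the cover by overwriting every such set of rounds with constants from an $\alpha^2$-grid of $[0,1]$, in all possible ways. The result is an $\ell_\infty$ cover at scale $\alpha$. With $\beta^{p+r}=\alpha^r/n$,
$$
\mathcal H_{\sf sq}(\mathcal Q,\alpha,n)\le\beta^{-p}+\mathcal O\big(n(\beta/\alpha)^r\log n\big)=\tilde{\mathcal O}\big((n\alpha^{-r})^{p/(p+r)}\big).
$$
If $pr/(p+r)\le2$, apply (2) with $\delta=1/n$ and $\gamma^2=n^{\rho_r-1}$. The entropy at $\gamma$ and the integral term are both $\tilde{\mathcal O}(n^{\rho_r})$.

Otherwise take $\delta=n^{-1/p}$ and $\gamma=1$. The entropy vanishes at $\gamma$, and the bound above is $\tilde{\mathcal O}(n)$ at $\delta$. The integral is dominated by its lower endpoint, so (2) gives $\tilde{\mathcal O}(n^{1-1/p})$. ∎
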